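# An Approximation Scheme for Any Number of Disjoint Tours of Minimum Total Length in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding $k$ edge-disjoint tours of minimum total length, known as the Peripatetic Salesman Problem. We give a deterministic polynomial-time approximation scheme for metrics of bounded doubling dimension, which include Euclidean spaces of fixed dimension. The number $k$ is part of the input and may take any feasible value. One ingredient of the scheme also gives a 2-approximation for every $k$ in arbitrary metrics. For fixed $k$, in doubling metrics and in shortest-path metrics of graphs excluding a fixed minor, we can control the length of each tour separately. In that setting we obtain an approximation scheme for the length of the longest tour as well.

**Keywords:** Diverse Solutions · TSP · Peripatetic Salesman · Approximation Schemes

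## 1 Introduction

A planner who wants several unrelated routes through the same locations must accept longer routes than a planner who wants only one. De Berg, López Martínez and Spieksma [4] call the worst-case loss the *price of diversity*. They show that in a metric space there are two edge-disjoint tours, each at most twice as long as an optimal tour, and that this factor is tight.

On a particular instance the loss may be far below the worst case. One then wants tours that pay only what that instance requires. For a single tour this is possible up to a factor $1+\varepsilon$ in Euclidean and doubling metrics [2, 3, 20]. These algorithms, however, shortcut and patch tours freely, and both operations destroy disjointness.

A second difficulty appears when the number $k$ of tours grows, because the optimum then depends on exact counts. A remote cluster of $2k+1$ points has enough internal edges for each tour to enter it just once. If a small number $j$ of these points is missing, the average tour must enter about $j$ times.

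**Our problems and results.** The input is a metric space on $n$ points. It has $k$ edge-disjoint tours exactly when $n\ge 2k+1$, by Walecki's theorem. The framework of [4] allows a collection of tours to be judged by its average length or by its largest length. This gives two problems, the first of which goes back to Krarup [18].

> **PSP.** Given the metric and an integer $k\le (n-1)/2$, find $k$ edge-disjoint tours of minimum total length.

> **Disjoint-TSP$_k$.** Given the metric, find $k$ edge-disjoint tours such that the longest is as short as possible.

The problem Disjoint-Path TSP$_k$ is defined like the latter, with Hamiltonian $(s,t)$-paths in place of tours.

Our main result, in Section 5, is a polynomial-time approximation scheme (PTAS) for PSP in metrics of bounded doubling dimension. The exponent of its running time does not depend on $k$. In particular, the price of diversity of any such instance, measured by average length, can be computed to any fixed accuracy for every $k$.

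The proof uses two further results. In Section 3 we treat fixed $k$, in doubling metrics and in minor-free graph metrics. There we obtain a PTAS for Disjoint-TSP$_k$ and Disjoint-Path TSP$_k$, and we can also meet weaker requirements on the overlaps exactly. In Section 4 we show that, for total length in any metric, disjointness can be replaced by an exact penalty on repeated edges. This gives a 2-approximation for PSP for all $k$. We do not obtain a scheme for the longest tour when $k$ is unbounded.

**Related Work.** For metric PSP with $k=2$, Ageev and Pyatkin [1] gave a 2-approximation based on edge-disjoint spanning trees, improving a ratio of $9/4+\varepsilon$ by Baburin, Gimadi and Korkishko. Our 2-approximation starts from a similar relaxation. We know of no earlier PTAS for minimizing the length of disjoint tours, even for two tours in the plane. The scheme of Monroe and Mount [21] concerns tours that divide the points among them.

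Diverse tours that may overlap have been studied through evolutionary algorithms [12] and sampling [19]. Gálvez et al. [13] give bicriteria schemes for diverse solutions of several NP-hard problems, but their algorithms for tours take exponential time.

Section 3 follows the spanner framework of Klein [17]. For doubling metrics it uses the net-respecting edges and the removal of dense balls from Bartal, Gottlieb and Krauthgamer [3], and a separator argument in the style of Har-Peled and Mendel [15]. Lemma 1 is the counting step from the usual proof of Dirac's theorem. Lemma 5 is a case of the switching technique of Bryant, Horsley and Maenhaut [8]. Describing tours by multigraphs on merged points is the idea of Hilton's amalgamations [16].

## 2 Preliminaries

**Notation.** Let $(V,d)$ be the metric, with $n=|V|\ge3$. Distinct points may be at distance zero. Distances are rational; a Euclidean norm can first be approximated by a polyhedral one. We write $B(v,r)$ for a closed ball and $x^+$ for $\max(x,0)$. The weight $M$ of a minimum spanning tree is at least the diameter and at most the length of any tour or Hamiltonian path. We assume $\varepsilon\le1/100$. The notation $O(\varepsilon)$ hides absolute constants, so it suffices to reach the ratio $1+O(\varepsilon)$.

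A metric has *doubling constant* $\lambda$ if every ball is covered by $\lambda$ balls of half the radius. Its subspaces then have doubling constant at most $\lambda^2$. We use the *packing property*: the number of points in a ball of radius $R$ with pairwise distances at least $r$ is bounded in terms of $\lambda$ and $R/r$.

A *tuple* is a sequence $T=(T_1,\dots,T_k)$ of tours, not necessarily disjoint. We write $c(T_i)$ for the length of $T_i$ and $c(T)$ for the total length. The optimum of PSP on an instance $I$ is $\mathrm{OPT}_k(I)$.

**Diversity requirements.** The *profile* of a tuple records, for each set of at least two indices, how many edges lie in exactly the tours with these indices. A tuple $T'$ is a *refinement* of $T$ if $T'_i\cap T'_j\subseteq T_i\cap T_j$ for all $i\ne j$. A requirement is *monotone* if it depends only on the profile and is inherited by refinements. Disjointness is monotone. So are lower bounds on the size of the union, and on the minimum or average size of the pairwise symmetric differences.

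## 3 A Fixed Number of Tours

The goal of this section is the following theorem.

**Theorem 1.** *Fix $k$ and $\varepsilon>0$. Consider either metrics with a fixed doubling constant, or the shortest-path metrics on all vertices of weighted graphs excluding a fixed minor. In polynomial time one can compute a list of tuples with the following property. For every tuple $T$, some $T'$ in the list meets every monotone requirement that $T$ meets, and $c(T'_i)\le(1+\varepsilon)c(T_i)$ for all $i$. The same holds for Hamiltonian $(s,t)$-paths.*

Choosing the best disjoint tuple in the list gives a PTAS for all three of our problems, for fixed $k$ in these metrics.

In Section 3.1 we develop a way of patching tours that creates no shared edges. In Section 3.2 we use it to reduce to bounded treewidth, where a dynamic program applies. All arguments apply to paths without change.

### 3.1 Patching Without New Overlaps

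**Lemma 1.** *Orient $T_i$, and let $u_1v_1,\dots,u_mv_m$ be $m\ge4k$ of its arcs such that no tail is also a head. For some $j>1$, replacing $u_1v_1$ and $u_jv_j$ by $u_1u_j$ and $v_1v_j$ gives a refinement of $T$.*

*Proof.* Each such replacement is a 2-opt move, so it produces a tour. The tails are distinct, and so are the heads. Each of $u_1$ and $v_1$ has at most $2(k-1)$ neighbors in the other tours. Hence for some $j$ neither new edge lies in another tour. ∎

We call this replacement an *exchange*. Suppose the points are mapped to the nodes of a tree, and some tree edge separates the tails from the heads. Then an exchange decreases the total *hop length* of the two edges, where the hop length of an edge is the number of tree edges between its ends.

A *network* is a connected graph $G$ with nonnegative edge weights $w$, together with a map from $V$ to its vertices. It defines distances $d_G$ and tour lengths $c_G$. Contracting a set $X$ of edges gives a network $G/X$ for the same set $V$.

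**Lemma 2.** *Given a network $G$, an edge set $X$ and a tuple $T$, one can compute in polynomial time a refinement $T'$ with $c_G(T'_i)\le c_{G/X}(T_i)+8k\,w(X)$ for all $i$.*

*Proof.* We may assume that $X$ is a forest and, by undoing the contractions one component at a time, that it is a tree. For $v\in V$ let $\hat v$ be a nearest vertex of $X$, at distance $h(v)$. Then
$$d_{G/X}(u,v)=\min\{d_G(u,v),\;h(u)+h(v)\}.$$
Treat the tours in turn. Call an edge of $T_i$ a *link* if the second term attains the minimum.

Suppose some edge of $X$ separates $\hat u$ from $\hat v$ for more than $8k$ links $uv$. At least $4k$ of them cross it in the same direction. Perform an exchange and declare the two new edges links. The sum of $h$ over the ends of the links is unchanged, while their total hop length in $X$ decreases.

After polynomially many steps, every edge of $X$ is crossed by at most $8k$ links. Routing each link $uv$ from $u$ to $\hat u$, along $X$ to $\hat v$, and on to $v$ proves the bound. ∎

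### 3.2 An Algorithm for Fixed $k$

Constants in this subsection may depend on $k$, $\varepsilon$ and the class of metrics. We need two known facts.

* In both classes of Theorem 1, the greedy spanner preserves all distances up to a factor $1+\varepsilon$ and has weight $O(M)$. See [6] for minor-free graphs, where the spanner is a subgraph, and [7], building on [14], for doubling metrics.
* For every $q$, the edges of a graph excluding a fixed minor can be partitioned in polynomial time into $q$ classes such that contracting any one class leaves treewidth $O(q)$ [11].

**Lemma 3.** *In the setting of Theorem 1, one can compute in polynomial time a network $G$ of bounded treewidth and weight $O(M)$ such that:*

*(a) every tuple $T$ has a refinement $T'$ with $c_G(T'_i)\le(1+O(\varepsilon))c(T_i)$ for all $i$;*

*(b) from every tuple $T$ one can compute in polynomial time a refinement $T'$ with $c(T'_i)\le c_G(T_i)+2\varepsilon M$ for all $i$.*

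*Proof.* In the minor-free case, partition the spanner into a constant number of classes, large enough that the lightest class $X$ satisfies $8k\,w(X)\le\varepsilon M$. Contract $X$. Then (a) holds with $T'=T$, and (b) follows from Lemma 2. The doubling case is proved in Appendix A. ∎

Let $\omega$ be the treewidth of $G$, and compute a tree decomposition of that width [5]. Attach each point of $V$ as a leaf to a bag containing its vertex. Duplicate bags to make the degrees at most three, and prune all other leaves. We obtain a tree $\tau$ with leaf set $V$. For each edge of $\tau$, some set of at most $\omega+1$ vertices of $G$ meets every path between points on opposite sides. Put $b=8k(\omega+1)$.

**Lemma 4.** *Every tuple has a refinement in which no tour is longer in $G$, and every tour has at most $b$ edges crossing any given edge of $\tau$.*

*Proof.* If a tour has more than $b$ crossing edges, then $4k$ of them cross in the same direction and have shortest paths through a common vertex $z$. Perform an exchange. Routing the new edges through $z$ shows that the length does not increase. The hop length in $\tau$ decreases, so the process ends. ∎

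*Proof of Theorem 1.* If $M>0$, round each $d_G(u,v)$ up to a multiple of $\varepsilon M/n$. This changes a tour by at most $\varepsilon M$ and leaves polynomially many possible lengths. Root $\tau$ by subdividing an edge, and identify each node with the set $S$ of leaves below it.

A *partial solution* for $S$ consists of sets $F_1,\dots,F_k$ of edges that meet $S$. For each $i$ we require the following:

* every point of $S$ has the degree in $F_i$ that it needs in a tour (or path);
* at most $b$ edges of $F_i$ leave $S$;
* every component of the induced graph $F_i[S]$ meets a leaving edge. For $S=V$ we require instead that $F_i$ be connected.

The *signature* records the leaving edges of each $F_i$, which of them meet the same component, the rounded length of each $F_i[S]$, and the profile of $(F_1[S],\dots,F_k[S])$. There are polynomially many signatures.

Partial solutions of two siblings can be merged if, for each $i$, they agree on the edges between the two sets. Their signatures determine whether this holds, whether the union is a partial solution, and the signature of the union. We start with all partial solutions at the leaves and keep, bottom-up, one for each signature that arises. For every tuple obeying the crossing bound of Lemma 4, the root then holds a tuple with the same profile and rounded lengths.

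Apply Lemma 3(b) to the tuples at the root and output the results. By Lemmas 3(a) and 4 this list has the required property, since the additive errors are $O(\varepsilon)M\le O(\varepsilon)c(T_i)$. ∎

## 4 The Cost of Repeated Edges in General Metrics

We now turn to the total length. In this section the metric is arbitrary, and $k$ is any positive integer with $n\ge2k+1$.

**Theorem 2.** *Metric PSP has a polynomial-time 2-approximation algorithm, with $k$ part of the input.*

Section 4.1 gives a general method for making tours disjoint. We derive Theorem 2 from it in Section 4.2, and in Section 4.3 we put it in the form needed for the main result.

### 4.1 Making Tours Disjoint

Let $\rho(v)$ be the least radius such that $B(v,\rho(v))$ contains at least $2k+1$ points. Note that $|\rho(u)-\rho(v)|\le d(u,v)$. We view the union of a tuple as a multigraph, in which the pair $uv$ has $\mu(uv)$ *copies*.

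**Lemma 5.** *Let $u,p,v$ be distinct points with $\mu(uv)>\mu(pv)$. One can efficiently find a point $x\notin\{u,p\}$ with $\mu(px)>\mu(ux)$, and a tuple whose union arises from the old one by replacing a copy of $uv$ by $pv$ and a copy of $px$ by $ux$.*

*Proof.* Each tour consists of two paths from $u$ to $p$. For each such path $u,y,\dots,y',p$ with nonempty interior, draw an arc from $y$ to $y'$. In the resulting digraph on $V\setminus\{u,p\}$, a point $y$ has out-degree $\mu(uy)$ and in-degree $\mu(py)$.

Reversing the interior of a path keeps its tour a tour and reverses its arc. It changes only the first and last edges of the path. Since $v$ has larger out-degree than in-degree, a maximal directed trail from $v$ ends at a point $x$ with larger in-degree than out-degree. Reverse all arcs of this trail. ∎

We call this a *switch from $u$ to $p$*. Define the *excess* of a tuple as $\sum_{uv}(\mu(uv)-1)^+$. By convexity, a switch does not increase the excess. It decreases the excess if $\mu(uv)\ge2$ and $\mu(pv)=0$.

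A *ticket* is either a pair $pq$ of distinct points or a single point $z$. Its *price* for a copy of $uv$ is, respectively,
$$d(u,p)+d(p,q)+d(q,v)\qquad\text{or}\qquad d(u,z)+2\rho(z)+d(z,v),$$
where we take the cheaper order of $p$ and $q$. A price is at least $d(u,v)$. Moving an end of the copy by a distance $r$ changes the price by at most $r$.

**Lemma 6.** *Suppose that every copy in a tuple holds a ticket, and that no pair is held twice. Then one can compute in polynomial time $k$ edge-disjoint tours whose total length is at most the total price.*

*Proof.* It suffices to decrease a positive excess while keeping the hypothesis and not raising the total price. Call a copy of $uv$ *settled* if it holds the pair $uv$.

We first give every pair $uv$ with $\mu(uv)>0$ a settled copy. If nobody holds the ticket $uv$, give it to a copy of $uv$ in place of that copy's old ticket. If a copy of another pair $u'v'$ holds it, at price $d(u',u)+d(u,v)+d(v,v')$, let this copy trade tickets with a copy of $uv$. The ticket $uv$ becomes cheaper by $d(u',u)+d(v,v')$, and the other ticket becomes dearer by at most that much. Neither step disturbs a settled copy.

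Now every unsettled copy belongs to a pair with $\mu\ge2$. It holds a point or a pair with $\mu=0$. There are three cases.

*Case 1: some unsettled copy holds a pair that meets it.* Write the copy as $uv$ and the ticket as $pv$. The price is $d(u,p)+d(p,v)$. Switch from $u$ to $p$, and let both changed copies keep their tickets. One price drops by $d(u,p)$, the other rises by at most $d(u,p)$, and the excess decreases. This step uses only $\mu(uv)\ge2$ and $\mu(pv)=0$.

*Case 2: some unsettled copy $uv$ holds a pair $pq$ disjoint from it.* Let its price be $d(u,p)+d(p,q)+d(q,v)$. If $\mu(pv)\ge2$, trade tickets with a copy of $pv$. Otherwise switch from $u$ to $p$, keeping the tickets. Either way one price drops by at least $d(u,p)$ and another rises by at most $d(u,p)$.

If $\mu(pv)$ was $0$, the excess has decreased. If not, we now have $\mu(pv)\ge2$, a copy of $pv$ holds $pq$, and still $\mu(pq)=0$. The step of Case 1 applies.

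*Case 3: all unsettled copies hold points.* Let $uv$ hold $z$. The point $v$ has degree $2k$ and a repeated edge, so it has at most $2k-1$ neighbors. Hence $B(z,\rho(z))$ contains a point $p\ne v$ with $\mu(pv)=0$. Nobody holds $pv$, since only settled copies hold pairs.

Switch from $u$ to $p$ and give the new copy of $pv$ the ticket $pv$. The other changed copy keeps its ticket. The excess decreases, and the total price does not rise, because
$$d(u,p)+d(p,v)\le d(u,z)+2\rho(z)+d(z,v).\qquad∎$$

### 4.2 An Algorithm for PSP

*Proof of Theorem 2.* The connected spanning subgraphs with exactly $n$ edges are the bases of a matroid. By weighted matroid union [22], we can find $k$ disjoint bases of minimum total weight in polynomial time. Every tour is a base, so this weight is at most $\mathrm{OPT}_k$.

Orient each base so that every point has in-degree one: orient its cycle cyclically, and all other edges away from the cycle. Add the reverse of every arc outside the cycle, and take a directed Euler tour. List each point at the moment when it is entered by its own arc of the base.

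This list is a tour. Each of its edges corresponds to a stretch of the Euler tour that ends with an edge of the base, and we use that edge as its ticket. All tickets are distinct, and each price is at most the length of the stretch. The total price is therefore at most $2\,\mathrm{OPT}_k$, and Lemma 6 applies. ∎

### 4.3 Plans

A *site* is a maximal set of points at mutual distance zero. Let site $a$ contain $n_a$ points. Put $\mathrm{cap}(ab)=n_an_b$ for $a\ne b$, and $\mathrm{cap}(aa)=\binom{n_a}{2}$.

A *plan* consists of $k$ connected multigraphs on the set of sites, in each of which every site $a$ has even degree at least $2n_a$. Loops are allowed and count twice. If $y_{ab}$ is the total multiplicity of $ab$, the *cost* of the plan is
$$\sum_{ab}y_{ab}\,d(a,b)\;+\;\sum_{ab}2\min\{\rho(a),\rho(b)\}\,\bigl(y_{ab}-\mathrm{cap}(ab)\bigr)^+.$$
The sums include loops. We call the second sum the *penalty*.

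**Lemma 7.** *From a plan one can compute in polynomial time $k$ edge-disjoint tours whose total length is at most its cost.*

*Proof.* Give $\min\{y_{ab},\mathrm{cap}(ab)\}$ copies of $ab$ distinct pairs of points from $a$ and $b$ as tickets. Give each remaining copy a point at its end with smaller $\rho$.

An Euler tour of each multigraph visits $a$ at least $n_a$ times. Assign the points of $a$ to distinct visits. This orders $V$ into a tour, each edge of which corresponds to a nonempty stretch of the Euler tour. Let the edge take one ticket from its stretch. The total price is at most the cost of the plan, so Lemma 6 applies. ∎

Define the *demand* of a site by
$$\sigma_a=n_a(2k+1-n_a)^+/k .$$
Any $k$ disjoint tours have at least $k\sigma_a$ edges from $a$ to other sites.

We will build plans by *filling up* $k$ connected multigraphs with even degrees, that is, by adding as few loops as possible. Suppose $a$ has degree at least $g_i$ in the $i$-th multigraph beforehand, where $0\le g_i\le2n_a$. At most $\sum_i(n_a-g_i/2)$ loops are added at $a$. Taken by themselves, they incur a penalty of at most
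$$\rho(a)\Bigl(k\sigma_a-\sum_i g_i\Bigr)^+. \tag{1}$$

## 5 Any Number of Tours in Doubling Metrics

We can now prove the main result.

**Theorem 3.** *For fixed $\lambda$ and $\varepsilon>0$, there is a deterministic algorithm with the following guarantee. Given a metric with doubling constant $\lambda$ and any $k\le(n-1)/2$, it finds $k$ edge-disjoint tours of total length at most $(1+\varepsilon)\mathrm{OPT}_k$. Its running time is polynomial, with an exponent depending only on $\lambda$ and $\varepsilon$.*

In Section 5.1 we split the instance into a linear program and an instance with a constant number $K$ of tours. Section 5.2 shows that their optima together give a lower bound. Section 5.3 gives an algorithm that matches it.

### 5.1 Splitting the Instance

Put $\eta=\varepsilon^3/4$. An instance is *separated* if $d(a,b)\ge\eta\rho(a)$ for all distinct sites $a,b$. The next lemma is proved in Appendix B.

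**Lemma 8.** *In polynomial time one can move the points to a subset of their locations so that the new instance is separated, and every $(1+O(\varepsilon))$-approximate solution for it is $(1+O(\varepsilon))$-approximate for the original instance.*

From now on $I$ is a separated instance and $\mathrm{opt}=\mathrm{OPT}_k(I)/k$. For $n_a\le2k$ let $m_a=\min\{n_a,\,2k+1-n_a\}$, so that $1\le m_a\le\sigma_a\le2m_a$. Sites with $n_a>2k$ have $\rho(a)=0$. Every edge leaving $a$ has length at least $\eta\rho(a)$, and hence
$$\sum_a\rho(a)\le\sum_a\sigma_a\rho(a)\le 2\,\mathrm{opt}/\eta. \tag{2}$$

Two distinct sites are *close* if $d(a,b)<\min\{\rho(a),\rho(b)\}/\varepsilon$. Their values of $\rho$ then differ by a factor of at most $2/\varepsilon$. By separation and packing, there is a constant $\Delta=\Delta(\lambda,\varepsilon)$ with two properties:

* every site is close to at most $\Delta$ others;
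* every ball $B(a,\rho(a)/\varepsilon)$ contains a set $N_a$ of at most $\Delta$ sites such that each site of the ball is within $\varepsilon\rho(a)$ of $N_a$.

Let $J$ and $K$ be integer constants, chosen below. If $k<K^2$ we use Theorem 1, so assume $k\ge K^2$.

For a threshold $L\in\{2,4,\dots,2^J\}$, call a site *light* if $n_a\le2k$ and $m_a<L$, and *heavy* otherwise. A light site is an *outlier* if $n_a=m_a$, and a *core* if $n_a=2k+1-m_a$. It is *exposed* if it is close to a heavy site. The thresholds that are at most $m_a$ sum to at most $2m_a$. So by (2) we can pick $L$ with
$$L\sum_{a\text{ heavy}}\rho(a)\le\frac{4\,\mathrm{opt}}{\eta J}. \tag{3}$$

Call a quantity *negligible* if it is at most
$$C\Bigl(L\sum_{a\text{ heavy}}\rho(a)+\frac{L^2}{\sqrt K}\sum_a\rho(a)\Bigr),$$
where $C$ depends only on $\lambda$ and $\varepsilon$. For example, $L\sum_{a\text{ exposed}}\rho(a)$ is negligible. By (2) and (3), we can choose first $J$ and then $K\ge8\Delta2^J/\varepsilon$ so that the finitely many negligible quantities below sum to at most $\varepsilon\,\mathrm{opt}$.

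**The light part.** The instance $I'$ asks for $K$ tours on the same sites, with
$$n'_a=\begin{cases}n_a&\text{if $a$ is an outlier,}\\ 2K+1-m_a&\text{if $a$ is a core,}\\ 2K+1&\text{if $a$ is heavy.}\end{cases}$$
Primed quantities refer to $I'$ and $K$, while "close" always refers to $I$. Light sites have $\sigma'_a\le2L$, cores have $\sigma'_a\le\sigma_a$, and heavy sites have $\rho'(a)=0$.

Moreover $\rho'\le\rho$ everywhere, because $B(a,\rho(a))$ contains at least $2K+1$ points of $I'$. This is clear if the ball contains a heavy site or two cores. Otherwise it has lost at most $2(k-K)$ points.

**The heavy part.** For every close pair with a heavy end, take a variable $0\le x_{ab}\le n_an_b/k$. Let $\Lambda$ be the minimum of
$$\sum_{ab}x_{ab}\,d(a,b)+\sum_{a\text{ heavy}}\rho(a)\Bigl(\sigma_a-\sum_bx_{ab}\Bigr)^+. \tag{4}$$
This is a linear program.

### 5.2 A Lower Bound

**Lemma 9.** $\mathrm{OPT}_K(I')/K+\Lambda\le(1+O(\varepsilon))\,\mathrm{opt}$.

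*Proof.* The idea is to sample $K$ of the optimal tours. A few unusual tours might meet much of the demand of a core, so we first group the relevant edges into bundles that can be spread evenly.

View an optimal solution as multigraphs $Y_1,\dots,Y_k$ on the sites, and delete all loops. The end at $a$ of an edge $ab$ is *active* if $d(a,b)<\rho(a)/\varepsilon$. An edge with two active ends is a *close edge*.

*Step 1: forming bundles.* Consider an edge $ab$ of length $\ell$ that is active only at $a$. Then $\rho(b)\le\varepsilon\ell$ and $\rho(a)\le(1+\varepsilon)\ell$. Choose $p\in N_a$ with $d(p,b)\le\varepsilon\rho(a)\le2\varepsilon\ell$. Replace the edge by the *arm* $ap$ and the edge $pb$, which may be a loop. This adds at most $4\varepsilon\ell$ to the length. We have $\rho(p)\le3\varepsilon\ell$, and the arm has length at least $(1-3\varepsilon)\rho(a)$.

The *weight* of a close edge is its length. The weight of any other edge $ab$, including all new ones, is $d(a,b)+2\min\{\rho(a),\rho(b)\}$. Thus these other edges pay in advance for any penalty they can cause. The total weight is at most $(1+O(\varepsilon))\,k\,\mathrm{opt}$.

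A *bundle* consists of all close edges on a given pair, or of all arms from a given $a$ to a given $p$. The first kind *serves* both its ends, and the second serves $a$. A site $a$ is served by at most $2\Delta$ bundles, whose edges correspond to the active ends at $a$.

Let $y_\beta$ be the average size of bundle $\beta$ over the $k$ multigraphs, and put
$$\delta_a=\Bigl(\sigma_a-\sum_{\beta\text{ serves }a}y_\beta\Bigr)^+.$$
The original edges have at least $k\delta_a$ inactive ends at $a$, each on an edge of length at least $\rho(a)/\varepsilon$. Therefore
$$\sum_a\rho(a)\delta_a\le2\varepsilon\,\mathrm{opt}. \tag{5}$$

Call a bundle *heavy* if it serves a heavy site. Let $kW_1$ be the total weight of the heavy bundles, and $kW_0$ that of all other edges. Then $W_0+W_1\le(1+O(\varepsilon))\,\mathrm{opt}$.

*Step 2: the heavy part.* Set $x_{ab}=y_\beta$ for every heavy bundle $\beta$ of close edges. This is feasible because the tours were disjoint. The shortfall of a heavy site $a$ in (4) is at most $\delta_a$ plus its average number of arms. Each arm weighs at least $(1-3\varepsilon)\rho(a)$, so (5) gives
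$$\Lambda\le W_1/(1-3\varepsilon)+2\varepsilon\,\mathrm{opt}. \tag{6}$$

*Step 3: a plan for $I'$.* While a bundle has more than $2L$ edges in some $Y_i$, delete two of them. This preserves connectivity and parity. It does not affect bundles serving outliers, which have fewer than $2L$ edges in each $Y_i$. Let $s_\beta$ be the average number of edges deleted from $\beta$.

Draw $K$ of the trimmed multigraphs independently and uniformly. For every bundle $\beta$ that is not heavy, add $\lfloor K\min\{s_\beta,2L\}/2\rfloor$ pairs of its edges, giving at most $L$ pairs to each multigraph. The edges that remain of the heavy bundles have negligible weight per multigraph. So the expected total weight, divided by $K$, is at most $W_0$ plus a negligible term. Fill up to obtain a plan for $I'$.

Since $\rho'\le\rho$, it remains to bound the penalty caused by the close edges and the added loops. There is none on pairs or loops at heavy sites. The other cases are as follows.

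* *Two outliers.* The expected number of close edges between them is at most $KL^2/k\le L^2$.
* *An outlier $a$ and a core.* There are at most $2Kn_a$ close edges, and the capacity is at least $(2K-L)n_a$. The overflow is at most $L^2$.
* *Two cores.* There are at most $4KL\le K^2$ close edges, which is within the capacity.
* *Loops at an outlier.* Its degree has not dropped since we deleted the original loops. So we add at most as many loops as the sampled tours had. In expectation this is at most $KL^2/k\le L^2$.
* *Loops at an exposed core $a$.* By (1) the penalty is at most $2KL\rho(a)$.
* *Loops at any other core $a$.* No bundle serving $a$ is heavy. Let $g_i$ count the edges of these bundles in the $i$-th multigraph, so that $g_i\le8\Delta L\le2n'_a$. The sum $g=\sum_i g_i$ has mean at least $K\min\{\sum_{\beta\text{ serves }a} y_\beta,\,2L\}-4\Delta$ and standard deviation at most $4\Delta L\sqrt K$. Since $\sigma'_a\le\sigma_a\le2L$, the bound (1) has expectation
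$$\rho'(a)\,\mathbb E\,(K\sigma'_a-g)^+\le\rho(a)\bigl(K\delta_a+4\Delta+4\Delta L\sqrt K\bigr).$$

Divided by $K$, these penalties sum to at most $\sum_a\rho(a)\delta_a$ plus a negligible term. By Lemma 7 and (5), $\mathrm{OPT}_K(I')/K\le W_0+3\varepsilon\,\mathrm{opt}$. Adding (6) completes the proof. ∎

### 5.3 An Algorithm for PSP

> **Algorithm `ManyTours`**
>
> **Input:** A metric with doubling constant $\lambda$, and $k\le(n-1)/2$.
> **Output:** $k$ edge-disjoint tours.
>
> 1. If $k<K^2$, return the best disjoint tuple given by Theorem 1.
> 2. Compute the separated instance $I$, the threshold $L$, the instance $I'$, and an optimal solution $x$ of (4).
> 3. Using Theorem 1, find $K$ disjoint tours $T'$ for $I'$ with $c(T')\le(1+\varepsilon)\mathrm{OPT}_K(I')$. View them as multigraphs on the sites.
> 4. Delete their loops. While one of them has more than two copies of a close pair with a heavy end, delete two of these copies.
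> 5. Take each multigraph $\lfloor k/K\rfloor$ or $\lceil k/K\rceil$ times, so that there are $k$ in total.
> 6. Add $2\lfloor x_{ab}/2\rfloor$ copies of $ab$ to each multigraph, for every variable $x_{ab}$. Fill up to a plan for $I$.
> 7. Return the tours given by Lemma 7.

**Lemma 10.** *The plan in line 6 has cost at most $k\bigl((1+O(\varepsilon))\,c(T')/K+\Lambda+\varepsilon\,\mathrm{opt}\bigr)$.*

*Proof.* Its length is at most $(1+\varepsilon)(k/K)\,c(T')+k\sum x_{ab}\,d(a,b)$. An edge between distinct sites that are not close comes from $T'$, and its penalty is at most $2\varepsilon$ times its length.

Next consider a close pair $ab$. If it has a heavy end, it is used at most $2k+kx_{ab}$ times, so the overflow is at most $2k$. If both ends are light, it is used at most $\lceil k/K\rceil n'_an'_b$ times, and there are three cases.

* For two outliers, this is at most $2kL^2/K$.
* For an outlier $a$ and a core, the overflow is at most $2(k+K)n_a-(2k-L)n_a\le L(2K+L)$.
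* For two cores there is no overflow, since $4K(k+K)\le k^2$.

Finally consider the loops at a site $a$.

* If $a$ is heavy, it has degree at least $\sum_bx_{ab}-2\Delta$ in every multigraph before filling up. By (1) and $\sigma_a\le2n_a$, the penalty is at most $k\rho(a)\bigl((\sigma_a-\sum_bx_{ab})^++2\Delta\bigr)$.
* If $a$ is exposed, (1) gives at most $2kL\rho(a)$.
* If $a$ is any other outlier, only the loops of $T'$ are restored. There are at most $\lceil k/K\rceil L^2$ of them.
* If $a$ is any other core, its degrees before filling up are at most $2n'_a\le2n_a$. They sum to at least $\lfloor k/K\rfloor n'_am_a\ge(2k-2K-kL/K)m_a$. Since $k\sigma_a\le2km_a$, (1) gives at most $\rho(a)L(2K+kL/K)$.

Recall that $k\ge K^2$. Divided by $k$, the penalties on close pairs and loops thus sum to at most the second term of (4) plus a negligible quantity. ∎

*Proof of Theorem 3.* By Lemmas 7, 9 and 10, the output has length at most $(1+O(\varepsilon))\mathrm{OPT}_k(I)$ in $I$. Lemma 8 transfers this guarantee to the input. Theorem 1 is only used with fewer than $K^2$ tours, on at most $(2K+1)n$ points with doubling constant at most $\lambda^2$. All other steps take polynomial time. ∎

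## 6 Concluding remarks

In doubling metrics, the minimum total length of any feasible number of disjoint tours can be approximated arbitrarily well in polynomial time. The exponent depends on $\varepsilon$ and $\lambda$, and we have not tried to reduce it.

Our bound on the longest tour requires fixed $k$. The obstacle is that a switch controls the union of the tours but may move length from one tour to another. It is open whether Disjoint-TSP$_k$ has a PTAS in the plane when $k$ is part of the input. It is also open whether Theorem 3 extends to planar graph metrics, and whether the ratio in Theorem 2 can be lowered to $3/2$.

## A Proofs of Section 3

### Proof of Lemma 3 for doubling metrics

If $M=0$, a single vertex will do. Otherwise scale the diameter to $n/\varepsilon$. Take a maximal set $U$ of points with pairwise distances at least $1$, and move every point to a nearest point of $U$. This changes each tour by at most $2n\le2\varepsilon M$. Below, $\lambda$ denotes the doubling constant of $U$.

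**Nets.** Let $U_i=U$ for $i\le0$. For $i\ge0$, let $U_{i+1}$ be a maximal subset of $U_i$ with pairwise distances at least $2^{i+1}$. An edge $uv$ is *net-respecting* if $u,v\in U_i$ for some $i$ with $d(u,v)\le32\cdot2^i/\varepsilon$.

Any two points at distance $\ell>0$ are joined by a net-respecting walk of length at most $(1+\varepsilon)\ell$. To see this, choose $i$ with $\varepsilon\ell/16<2^i\le\varepsilon\ell/8$. From both ends, climb through the nets to $U_i$, at cost at most $2^{i+1}$ each, and join the two points reached.

Replace the edges of the greedy spanner of $U$ by such walks. This gives a connected net-respecting graph $A_0$ of weight $O(M)$ and stretch $(1+\varepsilon)^2$. Parallel edges are always merged.

By packing, there is a constant $\kappa$ such that any ball of radius $3R$ contains at most $\kappa$ points that are ends of net-respecting edges longer than $R/4$. For a net-respecting graph $A$, let $w_A(x,R)$ be the weight of its edges with both ends in $B(x,R)$.

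**Claim 1.** *For all $x$ and $R$ there is an $r\in[R,2R]$ such that at most $\kappa+w_A(x,3R)/R$ vertices in $B(x,r)$ have a neighbor outside it.*

*Proof.* Edges longer than $R$ account for at most $\kappa$ such vertices. Any other edge that leaves the ball lies in $B(x,3R)$. For uniformly random $r$, such an edge leaves with probability at most its length divided by $R$. ∎

**Claim 2.** *If $w_A(x,R)\le qR$ for all $x\in U$ and all $R=2^i$ with $i\in\mathbb Z$, then the treewidth of $A$ is bounded in terms of $q$, $\kappa$ and $\lambda$.*

*Proof.* Let $W$ be a set of more than $2\lambda^2$ vertices. Take the least power of two $R$ such that some ball $B(x,R)$ contains at least $|W|/(2\lambda^2)$ vertices of $W$. Then $B(x,2R)$ contains fewer than $|W|/2$ of them. Claim 1 gives at most $\kappa+4q$ vertices whose removal leaves at most $(1-1/(2\lambda^2))|W|$ vertices of $W$ in each component. A set $W$ of at most $2\lambda^2$ vertices can simply be removed.

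Apply this $2\lambda^2$ times, each time to the largest part of $W$ lying in one component. We get a separator of bounded size that leaves at most $|W|/2$ vertices of $W$ in each component. A graph in which every vertex set has such a separator of size at most $p$ has treewidth $O(p)$ [9, 10]. ∎

**The construction.** Fix a small constant $\delta\le1/4$ and then a large constant $q\ge6\kappa^2$. We maintain a network consisting of a connected net-respecting *active graph* $A$, initially $A_0$, and of *pieces*. Each piece is attached at a single vertex to $A$ or to a later piece.

While the hypothesis of Claim 2 fails for $A$, take the least power of two $R$ for which some $x$ has $w_A(x,R)>qR$. Cover $B(x,3R)$ by $\lambda^4$ balls of radius $R/4$. Each of its edges of length at most $R/4$ lies in one of the concentric balls of radius $R/2$. It has at most $\kappa^2/2$ longer edges. By the minimality of $R$,
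$$w_A(x,3R)\le\lambda^4qR/2+3\kappa^2R\le\lambda^4qR.$$

Let $B$ be the set of vertices of $A$ in the ball given by Claim 1. Let $Z$ consist of those with a neighbor outside $B$. If there are none, let $Z$ be any one vertex of $B$. Then $|Z|\le2\lambda^4q$.

Let $X$ be a minimum spanning tree of $Z$. Put $\gamma=\delta/(4\lambda^4)$, and join each point of $Z$ to a maximal subset of $Z$ with pairwise distances at least $\gamma R$. The size of this subset is bounded independently of $q$. Hence $w(X)\le\delta qR/2+O(R)\le\delta qR$ when $q$ is large enough.

Now make two changes.

1. Create a piece from a copy of $A[B]$ together with $X$, and attach it to $A$ at one vertex of $Z$. Points and earlier pieces located at vertices of $B\setminus Z$ move to the copies of these vertices.
2. Delete from $A$ the vertices of $B\setminus Z$ and all edges inside $B$. Then add a net-respecting walk for each edge of $X$, with new vertices where needed. These walks form an edge set $X'$ of weight at most $2\delta qR$, and they keep $A$ connected.

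**Analysis.** Contracting $X$ and $X'$ in the new network merges $Z$ and its copy into one vertex. After this contraction, no distance between points is larger than in the old network. By Lemma 2, every tuple therefore has a refinement in which each tour grows by at most $24k\delta qR$ in this step.

The step deletes weight at least $\max\{qR,1\}$ from $A$ and adds at most half as much. So there are at most $2w(A_0)$ steps, which is polynomial in $n$, and their values $qR$ sum to at most $2w(A_0)$. In total each tour grows by at most $48k\delta\,w(A_0)$. This is at most $\varepsilon M$ for small enough $\delta$, which proves (a). The weight of the network stays $O(M)$.

Every vertex of the final network stands for a point of $U$, and every edge weight is the distance between its ends. Hence (b) holds with $T'=T$.

Finally, each graph $A[B]$ satisfies the hypothesis of Claim 2 with $\lambda^4q$ in place of $q$. For radii below $R$ this follows from minimality, and for the others from the bound on its total weight. Adding $X$ raises the treewidth by at most $|Z|$. The last active graph also satisfies Claim 2. Gluing at cut vertices does not increase the maximum treewidth, so the network has bounded treewidth. ∎

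## B Proofs of Section 5

### Proof of Lemma 8

Let $D(v)$ be the sum of the distances from $v$ to its $2k$ nearest other points. Every disjoint tuple $T$ satisfies
$$\sum_vD(v)\le2c(T). \tag{7}$$
Call $a$ *tight* if $D(a)<\varepsilon^2k\rho(a)$. For a tight point let $Q_a=B(a,\varepsilon\rho(a))$, and let $O_a$ be the open ball of radius $\rho(a)$ around $a$. Then $|O_a|\le2k$. By Markov's inequality, $|Q_a|>(2-\varepsilon)k$ and $|O_a\setminus Q_a|<\varepsilon k$.

Suppose $Q_a$ meets $Q_b$, where $a,b$ are tight and $\rho(b)\le\rho(a)$. Both sets lie in $O_a$, so they share at least $k$ points. Averaging the triangle inequality over these points gives
$$d(a,b)\le\frac{D(a)+D(b)}{k}\le2\varepsilon^2\rho(a)\le\varepsilon\rho(b).$$
Thus each of $a,b$ lies in the other's set.

**Clusters.** Repeatedly choose an uncovered tight point $a$ with least $D(a)$, and make $Q_a$ a *tight cluster* with center $a$. By the preceding paragraph, these clusters are disjoint. When all tight points are covered, repeatedly choose an uncovered point $a$ as a center, and assign to it all uncovered points within $\varepsilon^3\rho(a)$. Move every point to its center.

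Every $p$ in a tight cluster $Q_a$ has $D(p)\ge D(a)/2$. For tight $p$ this follows from the order of selection. Otherwise $D(p)\ge\varepsilon^2k\rho(p)\ge(1-\varepsilon)D(a)$. By (7) and $|Q_a|\ge k$, the centers of the tight clusters satisfy
$$\sum_a kD(a)\le4c(T). \tag{8}$$

**Separation.** If center $a$ was chosen before center $b$, then $d(a,b)>\varepsilon^3\rho(a)$. Hence also $d(a,b)\ge\varepsilon^3\rho(b)/2$. Each point $p$ moves by at most $2\varepsilon\rho(p)$, and the points of $B(a,\rho(a))$ have $\rho(p)\le2\rho(a)$. So the value of $\rho$ at a center at most doubles, and the new instance is separated.

**Lengths.** Let $c'$ denote the new lengths. Let $W$ be the total length of all pairs inside tight clusters. We claim that every disjoint tuple satisfies
$$|c(T)-c'(T)-W|\le O(\varepsilon)\,c(T). \tag{9}$$
An edge that is not inside a tight cluster changes by at most the displacements of its two ends. The edges inside tight clusters have total length $W$ minus the length of the unused pairs. The error therefore has four parts.

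* A point $v$ outside the tight clusters is not tight. It moves by at most $2\varepsilon^3\rho(v)\le2\varepsilon D(v)/k$, and it has $2k$ edges. By (7) these ends contribute at most $8\varepsilon c(T)$.
* A point $p\in Q_a$ has fewer than $\varepsilon k$ edges to $O_a\setminus Q_a$. Their ends in $Q_a$ contribute at most $\varepsilon k\sum_{p\in Q_a}d(p,a)\le\varepsilon kD(a)$. By (8) the total is at most $4\varepsilon c(T)$.
* An edge from $Q_a$ to the outside of $O_a$ has length at least $(1-\varepsilon)\rho(a)$, and its end in $Q_a$ moves by at most $\varepsilon\rho(a)$. These ends contribute $O(\varepsilon)c(T)$.
* A point $p\in Q_a$ has $2k$ distinct neighbors, while $|O_a|\le2k$. So it has at least as many edges leaving $O_a$ as it has unused pairs in $Q_a$. Each unused pair has length at most $2\varepsilon\rho(a)$, so these pairs also contribute $O(\varepsilon)c(T)$.

This proves (9). Let $T^*$ be optimal for $c$, and let $T$ be $(1+O(\varepsilon))$-approximate for $c'$. Since $W\ge0$,
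$$(1-O(\varepsilon))\,c(T)\le c'(T)+W\le(1+O(\varepsilon))\bigl(c'(T^*)+W\bigr)\le(1+O(\varepsilon))\,c(T^*).\qquad∎$$
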